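# A Theoretical Analysis of Divergence in Tabular Sarsa

Claude

*Autonomous unpublished manuscript*

Abstract— **The Q values of tabular Sarsa have been reported to diverge at high learning rates on undiscounted tasks such as cliff walking, while those of Expected Sarsa do not. This paper determines in what sense that is true. In a finite deterministic task, a value diverges if and only if the learning rate is 1 and a certain graph has a cut vertex in front of it. This never happens when every state has two or more actions. Nevertheless, the instability is real, and no constant learning rate removes it. For every learning rate and every exploration rate up to 1/2, there are cliff walking grids of width $n$ on which Expected Sarsa pays $O(n)$ per episode, while Sarsa needs $\exp(n^{\Omega(1)})$ steps in every episode and learns values of that size. The cause is a short walk that reverses Sarsa's ranking of two actions, whatever its current values are. On a variant of the task, Sarsa's cost changes from linear to exponential between two learning rates that do not depend on $n$.**

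## I. Introduction

In *reinforcement learning* [1], an agent improves its behavior using the rewards it collects. *Temporal-difference* methods do so by moving each value estimate toward a target built from later estimates. Sarsa [2] builds this target from the action it selects next. Expected Sarsa [1], [3] averages over that selection.

Van Seijen et al. [3] showed that the two targets have the same mean and that the second has lower variance. They also ran both methods with constant learning rates on two undiscounted deterministic grid worlds. At high learning rates Sarsa became worse with experience, which they attributed to divergence of its Q values. This is a puzzling observation. Divergence is usually associated with function approximation, and extra variance alone does not explain it.

Existing theory does not cover this setting. The classic convergence theorem for Sarsa uses discounting and decreasing learning rates [4]. Results for constant learning rates also rely on discounting, and concern either synchronous updates [5] or projected updates with sufficiently smooth policies [6], [7]. Boundedness in undiscounted shortest path problems is known for Q-learning with decreasing learning rates [8]. Exponential search times are known as well [9], [10], but they describe an agent that has not yet learned the task.

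In this paper, we ask whether tabular Sarsa really diverges. We first characterize literal divergence and find that it cannot occur in the deterministic tasks of [3]. The proof views Sarsa with learning rate 1 as a sliding puzzle. The role of cut vertices in such puzzles goes back to Wilson [11], and the reversal of moves in strongly connected digraphs is familiar from multi-agent pathfinding [12].

We then prove our main result: on suitable cliff walking grids, Sarsa's values grow linearly in time for a superpolynomially long period, and its episodes remain superpolynomially long forever. This holds for every constant learning rate, even if Sarsa starts from the correct values. Two related effects have been described before. Noisy estimates can keep a learner away from a good action [13], and changes in the greedy action can act as extra exploration in deep reinforcement learning [14]. We show that Sarsa makes greedy errors at a rate that is bounded below *uniformly over all value tables*, so that no amount of learning removes them.

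## II. Background

A *task* has finitely many states, including a start state and a terminal goal. Each nonterminal state has at most $A$ actions. A state-action pair $e$ leads deterministically to a state $e^+$ and has reward $-c(e)$, with *cost* $c(e)\ge1$. Every state is reachable from the start, the goal is reachable from every state, and there is no discounting.

We work with the table $C=-Q$, which is initially nonnegative and therefore remains so. Behavior is $\epsilon$-greedy with a fixed $\epsilon>0$: the agent picks a uniformly random action with probability $\epsilon$ and otherwise an action minimizing $C$, with ties broken arbitrarily. Any feasible sequence of $k$ actions thus has conditional probability at least $(\epsilon/A)^k$. In particular, the conditional expected cost of an episode is bounded by a constant depending only on the task and $\epsilon$.

The learning rate $\alpha\in(0,1]$ is constant. After taking $e_t$, Sarsa selects $e_{t+1}$ and then sets

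$$C(e_t)\leftarrow(1-\alpha)C(e_t)+\alpha\,[c(e_t)+C(e_{t+1})].\tag{1}$$

Expected Sarsa updates before selecting, and replaces $C(e_{t+1})$ by $V(e_t^+)$, where

$$V(s)=(1-\epsilon)\min_a C(s,a)+\epsilon\operatorname{mean}_a C(s,a).\tag{2}$$

At the goal both methods use the value 0, and the next episode starts after this update. The *long-run cost* is the expected cost of the first $N$ episodes divided by $N$, as $N\to\infty$. Upper bounds refer to the limit superior and lower bounds to the limit inferior.

We need one identity for Sarsa. Number the steps of an episode from 0, and let $Y_t$ be the value of $e_t$ when it is selected, with $Y_t=0$ at the goal. Call step $t$ a *repeat* if $e_t=e_{t-1}$. Just before its update, $C(e_t)$ equals $Y_t+\alpha c(e_t)$ on a repeat and $Y_t$ otherwise. Put $\tilde c_t=(1-\alpha)c(e_t)$ on a repeat and $\tilde c_t=c(e_t)$ otherwise. If $S_t$ is the sum of all table entries after $t$ updates, then (1) telescopes to

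$$S_t-S_0=\alpha\Big(\sum_{i<t}\tilde c_i+Y_t-Y_0\Big).\tag{3}$$

## III. Divergence

In this section, we determine when Sarsa's values literally diverge. The *succession graph* has a vertex for each pair and an extra vertex $*$. It has an arc from $e$ to every pair at $e^+$, from $*$ to every pair at the start, and to $*$ from every pair leading to the goal. Episodes are directed walks from $*$ back to $*$. A pair is *trapped* if deleting some other pair disconnects it from $*$, with arc directions ignored.

**Theorem 1:** Let $C_N$ be Sarsa's table after $N$ episodes.

1) If $\alpha<1$ or $e$ is not trapped, then $\sup_N E\{C_N(e)\}<\infty$.
2) If $\alpha=1$ and $e$ is trapped, then $\liminf_N C_N(e)/N>0$ with probability one.
3) If every nonterminal state has at least two actions, no pair is trapped.

*Proof:* For the first claim, we find a set $W$ of pairs containing $e$ such that $M=\max_W C$ has two properties:

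- Over any sequence of episodes, $M$ increases by at most their total cost.
- Some fixed sequence of $\ell$ episodes takes $M$ to at most $\theta M$ plus their total cost, where $\theta<1$.

That sequence has conditional probability at least some $p_0>0$. Hence $E\{M_{N+\ell}\}\le(1-p_0(1-\theta))E\{M_N\}+\text{const}$, which gives the claim.

For $\alpha<1$, let $W$ contain all pairs. A given action sequence maps $C$ to $KC+b$, where $K$ is nonnegative with row sums at most 1, and the entries of $b$ are at most the total cost. Call a pair *leaky* if its row sum is below 1. An update makes a pair leaky if it is followed by the goal or by a leaky pair. Since $\alpha<1$, leaky pairs stay leaky. Treating pairs in order of their distance to the goal, with one episode each, makes all of them leaky.

For $\alpha=1$, place a token on each pair, carrying its value, and place a hole on $*$. The hole follows the episode. Whenever it moves, the token it meets slides to the vertex just vacated. A token arriving on a pair gains that pair's cost, and a token arriving on $*$ is reset to 0. This reproduces (1) at the end of each episode, since the extra updates caused by repeats are overwritten.

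Each episode permutes the token positions, and the compositions of these permutations form a finite group. Let $W$ be the union of the orbits of the pairs at the start. Tokens on $W$ are on $W$ again after every episode. Each can be brought to a pair at the start and then reset. Resetting them one by one gives the two properties with $\theta=0$.

We must show that $W$ contains every pair that is not trapped. Color the hole and the tokens on $W$ white, and the other tokens black. The coloring $\chi_u$ of the vertices when the hole is at $u$ depends only on $u$, because any fixed way of finishing the episode permutes it into the initial coloring $\chi_*$. For adjacent $u$ and $v$, the colorings $\chi_u$ and $\chi_v$ differ by exchanging the colors at $u$ and $v$, regardless of the direction of the arc. Thus $\chi_u(v)=\chi_*(v)$ whenever an undirected path from $*$ to $u$ avoids $v$. For distinct adjacent pairs that are not trapped, this gives

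$$\chi_*(v)=\chi_u(v)=\chi_v(u)=\chi_*(u).$$

A pair $u$ adjacent to $*$ is white, since $\chi_*(u)=\chi_u(*)$ and the token on $*$ came from the start. Finally, on a simple path from $*$, every pair after a trapped pair is trapped too. So a pair that is not trapped is joined to $*$ through such pairs only, and is white.

For the second claim, let $f$ separate $e$ from $*$, and let $R$ be the component of $e$ after deleting $f$. When the hole enters $R$, it moves a token from $R$ to $f$. When it leaves, it moves the same token back. So $R$ holds the same tokens after every episode, and they are never reset. Each episode has conditional probability bounded below of using every pair, in which case each of these tokens gains at least 1. The strong law for bounded martingale differences gives the claim.

For the third claim, suppose $f$ separates $e$ from $*$, and let $f'$ be another pair at the state of $f$. Directed paths from $*$ to $e$ and from $e$ to $*$ must both meet $f$. Redirect each to $f'$ where it first meets $f$. The resulting paths connect $e$ to $*$ without $f$, a contradiction. ∎

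The second case does occur. Suppose the start has a single action, leading to a state from which the agent can finish or return. The returning pair is trapped, and with unit costs and $\alpha=1$ its value grows by 2 at each use. Grid worlds have four actions everywhere, so their values are bounded in expectation for every $\alpha$.

## IV. Performance Guarantees

Theorem 1 says nothing about the size of the values. In this section, we give quantitative bounds for Expected Sarsa at any learning rate and for Sarsa at small ones.

Let $F\ge0$ be a function on states with $F(\text{goal})=0$, and write $F(e)=c(e)+F(e^+)$. We call $F$ a *cost bound* if, at every nonterminal state,

$$F(s)\ge(1-\epsilon)\min_aF(s,a)+\epsilon\operatorname{mean}_aF(s,a).\tag{4}$$

The expected cost of the optimal $\epsilon$-soft policy satisfies (4) with equality. The next proof adapts the potential argument of Koenig and Simmons [10].

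**Theorem 2:** Let $F$ be a cost bound. For any $\alpha\in(0,1]$, Expected Sarsa initialized at zero keeps $C(e)\le F(e)$. The expected cost of its first $N$ episodes is at most $NF(\text{start})+\frac2\alpha\sum_eF(e)$.

*Proof:* Since (2) is monotone in $C$, induction gives $C(e)\le c(e)+V(e^+)\le F(e)$ for all $e$. So the increment $u_t$ at step $t$ is nonnegative, and $\sum_tu_t\le\sum_eF(e)$. Moreover,

$$c(e_t)=u_t/\alpha+C_t(e_t)-V_t(e_t^+)\le 2u_t/\alpha+C_t(e_t)-V_{t+1}(e_t^+).$$

The conditional mean of $C_t(e_t)$ is $V_t(s_t)$. Sum over $N$ episodes, whose length has finite mean, and take expectations. The $V$ terms telescope to at most $F(\text{start})$ per episode. ∎

From now on, Expected Sarsa is initialized at zero.

**Theorem 3:** Let $F$ be a cost bound, and let $D>0$ satisfy $|F(s,a)-F(s,b)|\le D$ for all $s,a,b$. If $\delta\in(0,1]$, $\alpha<1$ and

$$\alpha\le\frac{\delta^2}{2D^2\ln(2A/\epsilon)},$$

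then Sarsa's long-run cost is at most $\frac{1+\delta}{1-\alpha}F(\text{start})$.

*Proof:* Put $\lambda=\delta/(\alpha D^2)$ and $\eta=\exp(-\lambda\delta/2)\le\epsilon/(2A)$. Define

$$X(e)=\exp\big(\lambda[C(e)-(1+\delta)F(e)]\big),\qquad Z(s)=\sum_aX(s,a),\qquad \Phi=\sum_eX(e),$$

with $Z(\text{goal})=1$.

Consider an update of $e$ with $s=e^+$ nonterminal. Let $b$ be the selected action if the agent explores, and a fixed minimizer of $F(s,\cdot)$ otherwise. The selected value is at most $C(s,b)$. By (4), the variable $\xi=(1+\delta)(F(s,b)-F(s))$ has mean at most 0, and its range is at most $2D$. Since $c(e)\ge1$, the updated value satisfies

$$X'(e)\le X(e)^{1-\alpha}Z(s)^\alpha\exp(\alpha\lambda(\xi-\delta)).$$

Hoeffding's lemma bounds $E\{\exp(\alpha\lambda\xi)\}$ by $\exp(\alpha^2\lambda^2D^2/2)$. Therefore

$$E\{X'(e)\}\le X(e)^{1-\alpha}(\eta Z(s))^\alpha\le(1-\alpha)X(e)+\alpha\eta Z(s).\tag{5}$$

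This also holds when $s$ is the goal.

Because of exploration, $X$ at the pair selected in $s$ has mean at least $2\eta Z(s)$, and a repeat only increases it. By (5), $\Phi-\alpha X(e_t)$, evaluated just before update $t$, is a nonnegative supermartingale within an episode. Applying optional stopping, and accounting for the first selection and the last update, gives

$$E\{\Phi_{N+1}\}\le E\{\Phi_N\}+\alpha\eta\big(1-2E\{Z_N(\text{start})\}\big),$$

where $N$ counts episodes.

Hence $E\{\Phi_N\}=O(N)$, and the average of $E\{Z_i(\text{start})\}$ over $i<N$ is eventually at most 1. By Jensen's inequality, the expected table sum is $O(\log N)$, and the average of $E\{C_i(\text{start},a)\}$ is eventually at most $(1+\delta)F(\text{start},a)$ for each $a$. Comparing the first selection with $b$ as above, the average of $E\{Y_0\}$ is eventually at most $(1+\delta)F(\text{start})$. Now sum (3) over episodes and use $\tilde c_t\ge(1-\alpha)c(e_t)$. ∎

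## V. Greedy Errors

One might expect a large enough difference in value to protect a good action against the noise in Sarsa's updates. In this section, we show that no difference is large enough.

Suppose the actions *up* and *down* lead from $s$ to two distinct other states, each with an action leading back to $s$, and that all four costs are 1. The *figure eight* at $s$ is the walk that repeats the sequence up, back, down, back.

**Lemma 1:** Suppose Sarsa follows the figure eight at $s$, beginning at step 0 with any table. Then at some step $t\le24/\alpha$ it selects an action in $s$ while $C(s,\text{down})<C(s,\text{up})$.

*Proof:* Put $\beta=1-\alpha$. The four pairs are distinct, so $Y_{t+4}=\beta Y_t+\alpha(1+Y_{t+1})$ for $t\ge0$. Writing $a_i=Y_{2i}$ and eliminating the odd terms gives

$$a_{i+4}-2\beta a_{i+2}-\alpha^2a_{i+1}+\beta^2a_i=2\alpha^2.$$

At step $2i$, the selected action has value $a_i$ and the opposite action has value $a_{i+1}$. So $C(s,\text{down})-C(s,\text{up})$ equals $\Delta_i=(-1)^i(a_{i+1}-a_i)$, and

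$$\Delta_{i+3}-\Delta_{i+2}+(1-2\beta)\Delta_{i+1}+\beta^2\Delta_i=-2\alpha^2(-1)^i.\tag{6}$$

The characteristic polynomial of (6) is

$$P(v)=v(v-1)^2+(v-\beta)^2,$$

which has no positive root. It therefore has a real root $-r\le0$. The other two roots sum to $1+r>0$, so they are not real. Write them as $Re^{\pm\mathrm i\theta}$, where $2R\cos\theta=1+r$ and $0<\theta<\pi/2$. In particular, $R\ge1/2$.

We next bound $\theta$ from below. We have $(v+1)P(v)=(v^2-\beta)^2+\alpha^2v$. This cannot vanish for $|v|>1$, where $|v^2-\beta|^2\ge\alpha^2|v|^4>\alpha^2|v|$. So $R\le1$ and $r\le1$, and

$$\frac{\alpha^2}{4}\le\frac{(R-1)^2+(R-\beta)^2}{2}\le P(R)=(R+r)\,|R-Re^{\mathrm i\theta}|^2\le2\theta^2 .$$

Thus $\pi/\theta\le9/\alpha$.

Let $G_i=\Delta_{i+1}+r\Delta_i$. By (6),

$$G_{i+2}-2R\cos\theta\,G_{i+1}+R^2G_i=-2\alpha^2(-1)^i.$$

So $G$ is not identically zero, and $G_i+G_{i+1}=KR^i\cos(i\theta+\varphi)$ for some $K\ge0$ and $\varphi$. If $K=0$, then $G_0$ or $G_1$ is negative. If $K>0$, then $G_i+G_{i+1}<0$ for some $i\le\pi/\theta+1$. In both cases $\Delta_i<0$ for some $i\le9/\alpha+3\le12/\alpha$. ∎

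## VI. Results and Discussion

In this section, we use these tools to separate the two methods. We begin with cliff walking and then turn to two other domains.

### A. Cliff Walking

The grid has cells $(x,y)$ with $0\le x\le n$ and $0\le y\le m$, where $n\ge2$ and $m\ge3$. The start is $(0,0)$, the goal is $(n,0)$, and the cells between them form the cliff. The agent moves up, down, left or right at cost 1, staying in place when it hits the border. Entering the cliff costs 100 and returns it to the start. The familiar instance [1] has $n=11$ and $m=3$.

To treat a variant at the same time, we introduce an integer *setback* $J\ge1$. Entering the cliff at $(x,0)$ leads to the start if $x\le J$, and to $(x-J,m)$ otherwise. The standard task has $J=n$. We assume $\epsilon\le1/2$ and put

$$q=\epsilon/4\le1/8,\qquad p=1-3q\ge5/8,\qquad\rho=q/p\le1/5 .$$

The first lemma shows that a grid of logarithmic height has a cheap $\epsilon$-soft policy.

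**Lemma 2:** If $(J+31)\rho^m\le1/7$, there is a cost bound with

$$4(n-x)\le F(x,y)\le4(n-x)+\Lambda,\qquad\Lambda=12m+10(J+31).$$

*Proof:* Put $d=n-x$ and $B=5(J+31)$. On all cells, including the cliff, define

$$F_1=4d+2(m-y)+B\rho^y+10m+B,$$

$$F_2=4(d+y)+\Lambda\Big[\tfrac12+2^{-y}\big(2^d-\tfrac32\big)\Big].$$

Let $F=\min(F_1,F_2)$ for $y\ge1$, let $F(\text{start})=F_1(0,1)+22$, and let $F(\text{goal})=0$. Then every state satisfies

$$4d\le F\le4d+\Lambda-4J-102.\tag{7}$$

At the start, (4) holds with the action up, because $22p\ge1+99q$.

In row 0, both $F_i$ are at least $4d+\Lambda$ when $d\ge1$, and both are nonnegative at the goal. Together with (7), this shows that every move $e$ from a cell with $y\ge1$ has $F(e)\le1+F_i(\text{target})$ for both $i$. Here the target of a fall is the cliff cell entered. It therefore suffices to name, in each such cell, a greedy action under which a minimizing $F_i$, evaluated at the target, drops by at least 1 in expectation.

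For $d=0$ we have $F_2\le4m+\Lambda/2\le F_1$, so $F_1$ matters only for $d\ge1$. There are four cases.

- *$F_1$ with $y<m$: up.* The term $\rho^y$ has zero drift, $d$ has nonpositive drift, and $2(m-y)$ has drift $-2(p-q)\le-1$.
- *$F_1$ with $y=m$: right.* The drift is at most $-4(p-q)+2q+B\rho^m\le-2+\frac14+\frac57<-1$.
- *$F_2$ with $d\ge1$: right.* The term $4(d+y)$ has drift at most $-2$. The term $2^{d-y}$ is multiplied in expectation by at most $p/2+5q<1$, and $2^{-y}$ has nonnegative drift.
- *$F_2$ with $d=0$: down.* The term $4(d+y)$ has drift at most $-4(p-2q)\le-3/2$. The term $2^{-y}(2^d-\frac32)$ goes from $-\frac12 2^{-y}$ to at most $-p\,2^{-y}$ in expectation. ∎

The second lemma shows that Sarsa advances as if $\rho$ had been replaced by a strictly larger number $\sigma$. For $\alpha_1\in(0,1]$, put

$$k=\lceil24/\alpha_1\rceil+3,\qquad\kappa=q^{2k+3},\qquad\sigma=\frac{\rho}{1-\kappa},\qquad w=1+\kappa\sigma^m.\tag{8}$$

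Note that $q\le\sigma\le1/4$ and $w^k\le2$.

**Lemma 3:** Suppose $\alpha\ge\alpha_1$, and either $J\ge n$ or $J\kappa\sigma^m\ge1$. Whatever table Sarsa has at the beginning of an episode, the length $T$ of that episode satisfies

$$P(T\le t)\le4t\,w^{-n}\qquad\text{for all }t\ge1.$$

*Proof:* Define $h=w^x(2-\sigma^y)$ and $z=w^x\sigma^y$, and let $h_t,z_t$ be their values at step $t$. Let $I_t=1$ if the agent is not at the start, and either is in the top row or selects its action while $C(s_t,\text{down})<C(s_t,\text{up})$. Otherwise let $I_t=0$.

Consider a step from a cell with $y\ge1$ and $x<n$. A horizontal move increases $h$ by at most $2\kappa z$. A move up increases it by $(1-\sigma)z$. A move down decreases it by at least $(1-\sigma)z/\sigma$. This includes falls, after which $h\le w^x$: either the agent is at the start, where $h=1$, or it has been set back $J$ columns and $w^J\ge2$.

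The agent moves down with probability at least $q=\sigma p(1-\kappa)$. It moves up with probability at most $p$, and at most $q$ if $I_t=1$. A step from the start increases $h$ by at most 1. Since $(1-\sigma)(p-q)\ge1/3$, every step with $x<n$ satisfies

$$E\{h_{t+1}-h_t\mid\text{past}\}\le1+z_t\,(3\kappa-I_t/3).\tag{9}$$

Now consider a block of $k$ steps that begins at a cell with $x<n-k$ and $z=z_0$. It cannot reach column $n$. Each step multiplies $z$ by at most $1/\sigma$, so $\sum z_t\le z_0\sigma^{-k}/3$ over the block.

With conditional probability at least $q^k$, the agent first moves up as needed to reach $y\ge2$ and then, unless it is in the top row, follows the figure eight. In that event Lemma 1 gives a step of the block with $I_t=1$ and $z_t\ge\sigma^2z_0$. By (9), the expected increase of $h$ over the block is at most

$$k+z_0\big(\kappa\sigma^{-k}-q^k\sigma^2/3\big)\le k.$$

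Let $\tau$ be the first multiple of $k$ at which $x\ge n-k$. Then $\tau\le T$ and $h_\tau\ge w^{n-k}$. Stopping at $\min(\tau,k\lfloor t/k\rfloor)$ gives $w^{n-k}P(\tau\le t)\le1+t$. The claim follows from $w^k\le2$. ∎

We can now state the main result.

**Theorem 4:** Fix $\alpha\in(0,1]$ and $\epsilon\in(0,1/2]$. Consider the standard cliff walking task in which $m$ is the least integer with $(n+31)\rho^m\le1/7$. There is a $\nu>0$ such that the following hold for all large $n$, with $L=\exp(n^\nu)$.

1) Expected Sarsa keeps all values at most $15n$. Its first $N$ episodes have expected cost at most $15nN+O(n^2\log n)$.
2) Whatever table Sarsa has at the beginning of an episode, that episode lasts more than $L$ steps with probability at least $1-1/L$.
3) For every integer $t\le L$, the sum of Sarsa's values after $\min(t,T)$ steps of any episode has expectation at least $\alpha qt$.
4) The long-run average over episodes of $E\{Y_0\}$, the value of Sarsa's first action, is at least $L$.

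*Proof:* Since $m=O(\log n)$ and $J=n$, the first claim follows from Lemma 2 and Theorem 2.

Take $\alpha_1=\alpha$ in (8), and define $\nu\in(0,1/2)$ by $\sigma=\rho^{1-2\nu}$. Minimality of $m$ gives $\rho^m>\rho/(7(n+31))$. Hence

$$n\ln w\ge n\kappa\sigma^m/2=\Omega(n^{2\nu}),$$

and $w^n\ge4L^3$ for large $n$. Lemma 3 now gives $P(T\le L^2)\le1/L$, which proves the second claim.

With conditional probability at least $3q$ a step is not a repeat, and then $\tilde c_i\ge1$. So for integers $t\le L^2$,

$$E\Big\{\sum_{i<\min(t,T)}\tilde c_i\Big\}\ge3q\,E\{\min(t,T)\}\ge qt.\tag{10}$$

Since values are nonnegative and $S_0\ge\alpha Y_0$, the third claim follows from (3).

Finally, sum (3) over $N$ complete episodes. The expected table sum stays bounded by Theorem 1. By (10), the long-run average of $E\{Y_0\}$ is therefore at least $q\lfloor L^2\rfloor\ge L$. ∎

**Discussion.** On these grids, Sarsa's values appear to diverge in any experiment of polynomial length, although Theorem 1 shows that they are bounded in expectation. The failure is not one of initial exploration, since the second claim also applies to the exact values of the optimal $\epsilon$-soft policy.

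The exponent $\nu$ from our proof is extremely small. Theorem 4 is an asymptotic statement and does not account for the numbers measured on the small grid in [3].

### B. Cliff Walking with a Bounded Setback

With a bounded setback, we obtain a fully exponential separation. We also obtain a change of behavior between small and large learning rates on a single family of tasks.

**Theorem 5:** For every $\epsilon\in(0,1/2]$ and $\alpha_1\in(0,1]$, there are $m$, $J$, $\alpha_0>0$ and $w>1$, all independent of $n$, for which the long-run cost is

1) at most $4n+O(1)$ for Expected Sarsa with any $\alpha\in(0,1]$,
2) at most $16n+O(1)$ for Sarsa with $\alpha\le\alpha_0$,
3) at least $w^n/16$ for Sarsa with $\alpha\ge\alpha_1$.

*Proof:* Use (8) and let $J=\lceil1/(\kappa\sigma^m)\rceil$. Then

$$(J+31)\rho^m\le(1-\kappa)^m/\kappa+32\rho^m.$$

Fix $m\ge3$ so that this is at most $1/7$. Lemma 2 and Theorem 2 give the first claim.

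For this cost bound, the values $F(s,a)$ at any one state differ by at most $103+4J+\Lambda\le2\Lambda$. Theorem 3 with $\delta=1$ gives the second claim for $\alpha_0=1/(8\Lambda^2\ln(8/\epsilon))$.

The third claim is trivial if $w^n<8$, and otherwise follows from Lemma 3 with $t=w^n/8$. ∎

### C. A Corridor with Many Actions

Our last example shows that at $\alpha=1$ the base of the exponential can be made arbitrarily large.

The corridor has gates $g_1,\dots,g_n$, with $g_1$ the start and $g_{n+1}$ the goal. At $g_j$, one *forward* action leads to an intermediate state, and $2b$ *backward* actions lead to $g_{j-1}$, where $g_0=g_1$. The intermediate state has two actions: one continues to $g_{j+1}$ and one *returns* to $g_j$. All costs are 1.

**Theorem 6:** For $\alpha=1$ and $\epsilon\le1/4$, the long-run cost on this corridor is at most $8n$ for Expected Sarsa and at least $(\epsilon^3b/48)^{n-1}$ for Sarsa.

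*Proof:* Four times the distance to the goal is a cost bound, because $-4(1-\epsilon)+8\epsilon\le-1$. Theorem 2 gives the first bound.

For Sarsa, fix $j\ge2$ and condition on the history up to the $i$th use of the forward action at $g_j$. With probability at least $(\epsilon/2)(\epsilon/3)$, the agent returns and then selects one of the $b$ backward actions of highest value. If that value is $v$, the returning action receives the value $v+1$, while the other $b$ backward actions have values at most $v$.

With probability at least $\epsilon/2$, the agent also returns after use $i+1$, which gives the forward action the value $v+2$. That action is then not greedy until it is used again or all $b$ of the low backward actions have been taken. The probability of selecting it by exploration within $b$ visits is at most $1/2$. Hence the expected number of backward moves from $g_j$ between uses $i$ and $i+2$ is at least $\epsilon^3b/24$.

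Let $U_j(N)$ be the expected number of forward moves from $g_j$ in $N$ episodes. Every episode contains at least one such move. Each backward move from $g_j$ lies in at most two of the above intervals, and is followed in the same episode by its own forward move from $g_{j-1}$. Thus

$$U_{j-1}(N+2)\ge(\epsilon^3b/48)\,U_j(N).$$

Iterating from $U_n(N)\ge N$ and letting $N\to\infty$ completes the proof. ∎

## VII. Conclusion

In this paper we studied the reported divergence of tabular Sarsa in undiscounted deterministic tasks. Literal divergence occurs exactly at trapped pairs with learning rate 1, and so never in a grid world. However, for every constant learning rate there are cliff walking grids on which Sarsa's values and episode lengths are superpolynomially larger than those of Expected Sarsa. In deterministic tasks, every learning rate in $(0,1]$ is therefore safe for Expected Sarsa, whereas a safe learning rate for Sarsa must depend on the task.

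The two learning rates in Theorem 5 are far apart. Whether a single critical rate separates linear from exponential cost remains open.
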